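# Finite convergence under all linear perturbations forces a convex potential for monotone nonsmooth variational inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weak sharpness makes the proximal point method terminate after finitely many iterations. This paper studies the converse for monotone nonsmooth variational inequalities with solvable proximal subproblems in a real Hilbert space. Suppose that, for every linear perturbation in an open convex set, the exact method terminates for all starting points and all parameter sequences bounded away from zero. We prove that the solutions of these problems are then exactly the minimizers of the corresponding linear perturbations of a single convex function. In finite dimensions, one parameter sequence and almost every perturbation suffice, and we obtain a necessary and sufficient condition. For a continuous monotone mapping on a compact convex set with interior in $\mathbb R^n$, termination for almost every perturbation forces the mapping to be constant.

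**Keywords:** Nonsmooth variational inequalities, Weak sharp solutions, Finite convergence property, Proximal point method, Convex potential, Minimum principle sufficiency.

**2010 MSC:** 49J40, 47H05, 65K10, 90C33

## 1. Introduction

Finite convergence of proximal methods was first observed in linear programming [5, 18]. Rockafellar [19] proved it for a maximal monotone operator having zero in the interior of one of its values, and Luque [13] allowed nonunique solutions. Weak sharpness [6, 9] then became the standard sufficient condition. It was carried over to variational inequalities [14, 15, 21] and to nonsmooth variational inequalities [2]. For the latter, Nguyen, Ansari and Qin [17] proved that monotonicity and weak sharpness make the exact proximal point method terminate whenever its parameters stay away from zero.

Linear programs have a stronger property: termination survives every change of the cost vector that leaves the problem solvable. Eckstein [8] isolated a class with the same robustness, the staircase operators, whose model examples are subdifferentials of polyhedral convex functions. Since the theory of weak sharpness has been extended far beyond minimization, one should ask whether any other kind of monotone problem has this robustness, by virtue of weak sharpness or for some other reason.

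We show that the answer is negative. We consider monotone problems whose proximal subproblems are solvable, and perturb them by linear terms $b$. Suppose that, for each $b$ in an open convex set, the method terminates for all starting points and all parameters bounded away from zero. Then these problems are the linear perturbations of one convex minimization problem (Theorem 4.1). The Hilbert space is arbitrary, and no compactness, sharpness or bound on the number of iterations is assumed. The theorem cannot be reduced to weak sharpness, because a single problem may terminate without being weakly sharp (Examples 3.1 and 3.2).

In $\mathbb R^n$ we prove more.

- For any fixed parameter sequence bounded away from zero, we characterize termination for almost every $b$ (Theorem 4.2).
- For a continuous monotone mapping on a compact convex set with interior, this property forces a linear objective (Theorem 4.3).
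- We bound from below the set of perturbations for which termination fails (Theorem 4.4 and Corollary 4.1).
- For sublinear pseudomonotone⁺ bifunctions, termination from every starting point implies minimum principle sufficiency, and on polyhedra both are equivalent to weak sharpness (Theorem 3.2). This partly answers a question of [3] and [17, Remark 3.3].

The closest result on potentials that we know is the theorem of Saks and Yu [20]: a monotone map with finite range on a convex set is cyclically monotone. Our planar tool, Lemma 2.3, is an application of the area formula in the spirit of Alberti and Ambrosio [1], and we do not claim it as new. Step 2 in the proof of Theorem 4.1 borrows from Lindenstrauss and Preiss [12] the idea of pushing a surface into the holes of a porous set. We know of no earlier result that derives a potential from finite termination.

Section 2 fixes the setting and collects the tools. Section 3 examines when weak sharpness is necessary for a single problem. Section 4 contains the main results.

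## 2. Formulations and preliminaries

Let $H$ be a real Hilbert space. For a closed convex set $C$, we write $P_C$, $T_C$, $N_C$ and $\sigma_C$ for its projection, tangent cone, normal cone and support function. The area of a planar set $E$ is denoted by $|E|$.

Throughout, $X\subseteq H$ is nonempty, closed and convex, and $h:X\times H\to\mathbb R$ satisfies $h(x;0)=0$ and the following conditions.

**(H1)** $h$ is monotone: $h(x;y-x)+h(y;x-y)\le0$ for all $x,y\in X$.

**(H2)** For every $x\in H$ there is $z\in X$ such that $h(z;y-z)+\langle y-z,z-x\rangle\ge0$ for all $y\in X$.

Sufficient conditions for (H2) are given in [17, Lemmas 4.1 and 4.2]. For $b\in H$, the perturbed problem NVIP($b$) asks for $p\in X$ such that
$$h(p;y-p)\ge\langle b,y-p\rangle\quad\text{for all }y\in X. \tag{2.1}$$
Let $S(b)$ be its solution set, and put $X^*=S(0)$ and $A=S^{-1}$.

By (H1), $A$ is monotone, and by (H2), $I+A$ is onto. Hence $A$ is maximal monotone by Minty's theorem. Thus its graph is closed, the sets $A(x)$ and $S(b)$ are closed and convex, and every $S(b)$ is nonempty when $X$ is bounded (see [4]). Results below that do not mention $h$ or $X$ hold, with the same proofs, for any maximal monotone $A$.

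The exact proximal point method for NVIP($b$), with parameters $\gamma_k>0$, is
$$x_{k+1}=J^b_{\gamma_k}x_k,\qquad J^b_\gamma x:=(I+\gamma A)^{-1}(x+\gamma b). \tag{2.2}$$
For $b=0$ this is method (4.6) of [17]. The map $J=J^b_\gamma$ is nonexpansive, its fixed point set is $S(b)$, and for $p\in S(b)$,
$$Jx\in S\Big(b+\frac{x-Jx}{\gamma}\Big),\qquad \|Jx-p\|^2+\|x-Jx\|^2\le\|x-p\|^2. \tag{2.3}$$

**Definition 2.1.** The method *terminates* if $x_k\in S(b)$ for some $k$. NVIP($b$) has the *finite convergence property* if the method terminates for every $x_1\in H$ and every $\{\gamma_k\}$ with $\inf_k\gamma_k>0$.

**Definition 2.2** ([2]). A nonempty set $S(b)$ is *weakly sharp* with modulus $\alpha>0$ if, for all $p\in S(b)$,
$$h(p;d)-\langle b,d\rangle\ge\alpha\|d\|\quad\text{for all }d\in T_X(p)\cap N_{S(b)}(p). \tag{2.4}$$

By [17, Theorem 4.2], weak sharpness implies the finite convergence property.

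**Lemma 2.1.**

(a) *If $S(b)$ is weakly sharp with modulus $\alpha$ and $\|b'-b\|<\alpha$, then $S(b')\subseteq S(b)$.*

(b) *If $b\in\operatorname{int}A(p)$, then $S(b)=\{p\}$ and NVIP($b$) has the finite convergence property. If also $h(p;\cdot)$ is positively homogeneous and upper semicontinuous, then $S(b)$ is weakly sharp.*

*Proof.* (a) Let $x\in S(b')$ and $p=P_{S(b)}x$. By (2.4) and (H1),
$$\alpha\|x-p\|\le-h(x;p-x)-\langle b,x-p\rangle\le\langle b'-b,x-p\rangle,$$
so $x=p$.

(b) For $y\in S(b)$, monotonicity gives $\langle w,p-y\rangle\ge0$ for all small $w$, so $y=p$. Termination is [19, Theorem 3]. For some $\alpha>0$, (2.1) gives $h(p;d)-\langle b,d\rangle\ge\alpha\|d\|$ on $X-p$. Homogeneity and upper semicontinuity extend this inequality to $T_X(p)$. □

From now on, $U\subseteq H$ is a nonempty open convex set on which $S$ has nonempty values, and $x(\cdot)$ is a selection of $S$ on $U$. For $a,a'\in U$, set
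$$I(a,a')=\int_0^1\langle x(a+t(a'-a)),a'-a\rangle\,dt .$$
The integrand is nondecreasing, and it is independent of the selection at its interior points of continuity. Monotonicity gives
$$I(a,a')\ge\langle y,a'-a\rangle\quad\text{for all }y\in S(a). \tag{2.5}$$
By a *polygon* we mean an oriented compact convex planar polygon. Its *circulation* $\operatorname{circ}(\Delta)$ is the sum of $I$ over its oriented edges. Degenerate polygons have zero circulation.

**Lemma 2.2.** *Let $Y$ be a finite dimensional subspace, let $\Omega=(a+Y)\cap U$, and put $s=P_Yx(\cdot)$ on $\Omega$.*

(a) *The map $s$ is locally bounded and differentiable almost everywhere. If $s$ is continuous at $b$, then $P_YS(b)=\{s(b)\}$.*

(b) *For a polygon $\Delta\subset\Omega$, the function $z\mapsto\operatorname{circ}(\Delta+z)$ is continuous at $0$ in $Y$.*

*Proof.* (a) A monotone map on an open subset of a Euclidean space is locally bounded, and it is almost everywhere differentiable by Mignot's theorem [16] (see also [1]). For $y\in S(b)$ and $e\in Y$, we have $t\langle s(b+te)-P_Yy,e\rangle\ge0$. Letting $t\to0^\pm$ proves the last assertion.

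(b) Consider an edge $[a_0,a_0+e]$ and put $\varphi(t)=\langle s(a_0+te),e\rangle$. For small $\tau$ of either sign, monotonicity and local boundedness give
$$\limsup_{b\to a_0+te}\tau\langle s(b),e\rangle\le\tau\varphi(t+\tau).$$
Hence $\langle s(b),e\rangle\to\varphi(t)$ whenever $\varphi$ is continuous at $t$. Dominated convergence finishes the proof. □

For a plane $\Pi=a+L$, we choose orthonormal coordinates in $L$ and put $s=P_Lx(\cdot)$. The *curl* $\omega=\partial_1s_2-\partial_2s_1$ is defined at the points of $\Pi\cap U$ where $s$ is differentiable.

**Lemma 2.3.** *For every relatively open set $D\subseteq\Pi\cap U$ and every positively oriented polygon $\Delta\subset\Pi\cap U$,*
$$\int_D\omega^2\le4\,|\overline{\operatorname{co}}\,s(D)|,\qquad \operatorname{circ}(\Delta)=\int_\Delta\omega. \tag{2.6}$$

*Proof.* By exhaustion, we may assume that $D$ has compact closure in $\Pi\cap U$. Then $C=\overline{\operatorname{co}}\,s(D)$ is compact. Let $s_\delta=s*\rho_\delta$ be a standard mollification, with curl $\omega_\delta$, and let $K\subset D$ be compact. For small $\delta$, the map $s_\delta$ is monotone and $s_\delta(K)\subseteq C$.

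For $\eta>0$, the map $s_\delta+\eta I$ is injective. Its Jacobian determinant equals the determinant of the symmetric part of its derivative plus $\omega_\delta^2/4$, so it is at least $\omega_\delta^2/4$. A change of variables gives $\int_K\omega_\delta^2\le4|C+\eta K|$. Letting $\eta\to0$, we get $\int_K\omega_\delta^2\le4|C|$.

At every point where $s$ is differentiable, $\omega_\delta\to\omega$. Fatou's lemma gives the first assertion. The uniform $L^2$ bound also gives $\omega_\delta\to\omega$ in $L^1_{\rm loc}$. By Green's theorem,
$$\int_\Delta\omega_\delta=\int\rho_\delta(z)\operatorname{circ}(\Delta-z)\,dz,$$
and Lemma 2.2(b) gives the second assertion. □

**Lemma 2.4.** *If all triangles in $U$ have zero circulation, then $S=\partial g$ on $U$ for a convex function $g:U\to\mathbb R$. Moreover, $f(x)=\sup_{b\in U}(\langle b,x\rangle-g(b))$ is proper, convex and lower semicontinuous, and*
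$$S(b)=\operatorname*{argmin}_{x\in H}\,\{f(x)-\langle b,x\rangle\}\quad\text{for all }b\in U. \tag{2.7}$$

*Proof.* Fix $a\in U$ and put $g(b)=I(a,b)$. Then $g(b')-g(b)=I(b,b')$. By (2.5), $g$ is convex and $S\subseteq\partial g$ on $U$.

Conversely, let $y\in\partial g(b)$. For $t>0$, Minty's theorem gives $b_t$ and $y_t\in S(b_t)$ with $b_t+ty_t=b+ty$. Nonexpansiveness of $(I+tS)^{-1}$ gives $\|b_t-b\|\le t\|y-x(b)\|$, so $b_t\in U$ for small $t$. Then
$$0\le\langle y_t-y,b_t-b\rangle=-t\|y_t-y\|^2.$$
Thus $y_t=y$, $b_t=b$ and $y\in S(b)$.

Finally, $f(y)-\langle b,y\rangle\ge-g(b)$, with equality exactly when $y\in\partial g(b)$. □

## 3. Weak sharpness as a necessary condition

In this section $H=\mathbb R^n$, except in Example 3.2. We take $b=0$, which is no restriction, assume $X^*\neq\emptyset$, and write $J_\gamma=J^0_\gamma$. Monotonicity gives $A(q)\subseteq N_{X^*}(q)$ for $q\in X^*$. Therefore,
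$$J_\gamma x\in X^*\ \Longrightarrow\ J_\gamma x=P_{X^*}x\ \text{ and }\ x-P_{X^*}x\in\gamma A(P_{X^*}x). \tag{3.1}$$

### 3.1. Necessity without pseudomonotonicity⁺

We begin with a condition under which the method terminates either at once or never.

**Lemma 3.1.** *Let $p\in X^*$ and $r>0$, and let $C$ be a closed convex set containing $0$. Suppose that $C\subseteq A(q)\subseteq K:=\overline{\operatorname{cone}}\,C$ for all $q\in X^*$ with $\|q-p\|<r$. Fix any positive parameters $\gamma_k$. Then, for all $x_1$ near $p$, the method terminates only if $x_2\in X^*$.*

*Proof.* If $u\in K$ and $\sigma_C(u)\le0$, then $u$ is polar to $K$, so $u=0$. By lower semicontinuity and compactness, there is $m>0$ with $\sigma_C(u)\ge m\|u\|$ on $K$.

Let $\|x_1-p\|<\min\{r,m\gamma_1\}$ and put $v_k=(x_k-x_{k+1})/\gamma_k\in A(x_{k+1})$. By (2.3), all iterates stay within distance less than $r$ of $p$, and $\|v_1\|<m$. Monotonicity gives $\langle v_{k+1}-v_k,v_{k+1}\rangle\le0$, so $\|v_k\|<m$ for all $k$.

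Suppose that $x_{k+1}\in X^*$ with $k\ge2$. Then $w=x_k-x_{k+1}\in K$. Since $v_{k-1}\in A(x_k)$ and $C\subseteq A(x_{k+1})$, monotonicity gives
$$m\|w\|\le\sigma_C(w)\le\langle v_{k-1},w\rangle.$$
Hence $w=0$ and $x_k\in X^*$. Descending in $k$ gives $x_2\in X^*$. □

**Theorem 3.1.** *Let $p\in\operatorname{ri}X^*$ and $V=\operatorname{span}(X^*-p)$, and fix any positive parameters $\gamma_k$. If the method terminates for a dense set of starting points in some neighborhood of $p$, then there is $\alpha>0$ such that*
$$\{w\in V^\perp:\|w\|\le\alpha\}\subseteq A(p). \tag{3.2}$$
*If also $h(p;\cdot)$ is positively homogeneous and upper semicontinuous, then (2.4) holds at $p$.*

*Proof.* Let $q\in\operatorname{ri}X^*$, $z\in X^*$ and $v\in A(q)\subseteq V^\perp$. For $u\in A(y)$,
$$\Big\langle u-\frac v2,\;y-\frac{q+z}2\Big\rangle=\frac12\langle u-v,y-q\rangle+\frac12\langle u,y-z\rangle\ge0 .$$
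By maximality, $v/2\in A((q+z)/2)$.

For $q\in X^*$ near $p$, both $2q-p$ and $2p-q$ belong to $X^*$. Hence $\frac12A(p)\subseteq A(q)\subseteq2A(p)$, and Lemma 3.1 applies with $C=\frac12A(p)$. By density and continuity, $J_{\gamma_1}x\in X^*$ for all $x$ near $p$. Taking $x=p+w$ with small $w\in V^\perp$ in (3.1) proves (3.2).

It follows that $h(p;d)\ge\alpha\|P_{V^\perp}d\|$ on $X-p$. Under the additional assumptions, this extends to $T_X(p)$. Since $N_{X^*}(p)=V^\perp$, we obtain (2.4). □

Neither the relative interior nor the finite dimension can be omitted.

**Example 3.1.** Let $X=\mathbb R\times\mathbb R_+$ and $h(x;d)=x^1d^2-x^2d^1$, where superscripts denote coordinates. Then $X^*=\mathbb R_+\times\{0\}$, and (2.4) fails at the origin.

Let $x\in X$ and $y=J_\gamma x$. If $y^2>0$, then the polar angle of $y$ is that of $x$ minus $\arctan\gamma$. If $y^2=0$, then $0\le x^2\le\gamma y^1$, so $y\in X^*$. Thus the finite convergence property holds.

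**Example 3.2.** In $\ell^2$, let $X=\prod_i[0,4^{-i}]$ and $h(x;d)=\sum_i2^{-i}d^i$. Then $X^*=\{0\}$, and $h(0;e_i)\to0$, so $X^*$ is not weakly sharp. Yet $x_{k+1}=0$ as soon as $\gamma_2+\dots+\gamma_k\ge1$.

### 3.2. Necessity under pseudomonotonicity⁺

A monotone $h$ is *pseudomonotone⁺* on $X^*$ if, whenever $p\in X^*$, $y\in X$ and $h(y;p-y)=0$, one has $h(p;d)=-h(y;-d)$ for all $d$. The *minimum principle sufficiency property* means that $\{y\in X:h(p;y-p)=0\}=X^*$ for every $p\in X^*$.

**Theorem 3.2.** *Let $h$ be sublinear in the second argument and pseudomonotone⁺ on $X^*$. Fix $\{\gamma_k\}$ with $\inf_k\gamma_k>0$, and consider the assertions:*

(a) *$X^*$ is weakly sharp.*

(b) *The method terminates from every starting point.*

(c) *The minimum principle sufficiency property holds.*

*Then* (a) ⇒ (b) ⇒ (c). *If $X$ is polyhedral, the three assertions are equivalent.*

*Proof.* The implication (a) ⇒ (b) was recalled in Section 2.

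For $p,q\in X^*$, (H1) gives $h(q;p-q)=0$. Hence the functions $h(p;\cdot)$, $p\in X^*$, are odd and coincide. Being sublinear, they equal a linear form $\langle c,\cdot\rangle$. Thus $A(q)=c+N_X(q)$ on $X^*$, and (c) says that the set $\Gamma=\operatorname{argmin}_X\langle c,\cdot\rangle\supseteq X^*$ equals $X^*$.

(b) ⇒ (c). Take $p\in\operatorname{ri}X^*$. By (3.2), $\Gamma\subseteq p+V$, so $p\in\operatorname{ri}\Gamma$. The cone $N_X(q)$ is the same for all $q\in\operatorname{ri}\Gamma$. Hence $A(q)=A(p)\subseteq V^\perp$ on $X^*\cap\operatorname{ri}\Gamma$.

If $\Gamma\ne X^*$, choose $y\in\operatorname{ri}\Gamma\setminus X^*$, and let $p'$ be the last point of $[p,y]$ in $X^*$. Lemma 3.1 applies at $p'\in\operatorname{ri}\Gamma$ with $C=A(p)$. For $x\in(p',y]$ near $p'$, (3.1) gives $x-P_{X^*}x\in V\cap V^\perp=\{0\}$. This contradicts $x\notin X^*$.

(c) ⇒ (a) for polyhedral $X$. Hoffman's error bound [11] gives $\alpha>0$ such that $\langle c,x-p\rangle\ge\alpha\operatorname{dist}(x,\Gamma)$ for $x\in X$ and $p\in\Gamma$. Apply it to $x=p+td$, where $d\in T_X(p)\cap N_\Gamma(p)$ and $t>0$ is small. □

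**Remark 3.1.** For classical problems on polyhedra, the link between (a) and (c) goes back to [10, 14]. The implication (b) ⇒ (c) weakens the sharpness hypothesis of [17, Proposition 3.3] in the present setting. A nonzero linear form on a disc satisfies (c) but, by Theorem 3.1, not (b).

## 4. Finite termination property under linear perturbations

### 4.1. Hilbert spaces

The following lemma replaces Theorem 3.1 in infinite dimensions.

**Lemma 4.1.** *Let $p\in S(b)$, and suppose that there are $\kappa,\rho>0$ such that*
$$\|y-p\|\le\kappa\|v\|\quad\text{whenever }\|v\|\le\rho\text{ and }y\in S(b+v). \tag{4.1}$$
*If NVIP($b$) has the finite convergence property, then $(y_j-p)/t_j\rightharpoonup0$ whenever $e\in H$, $t_j\downarrow0$ and $y_j\in S(b+t_je)$.*

*Proof.* Translate so that $b=p=0$. Then $S(0)=\{0\}$. By (2.3) and (4.1), each $z\in H$ satisfies $\|J_\gamma z\|\le\kappa\|z\|/\gamma$ for large $\gamma$. Put
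$$K=\{z\in H:\ \gamma J_\gamma z\rightharpoonup0\text{ as }\gamma\to\infty\}.$$
Clearly $0\in K$. Call $\eta$ a *tangent value* if there are $t_j\downarrow0$, a strongly convergent sequence $w_j\to w$, and $y_j\in S(t_jw_j)$ with $y_j/t_j\rightharpoonup\eta$. We claim that
$$\langle\eta,z\rangle\le0\quad\text{for every tangent value }\eta\text{ and every }z\in K. \tag{4.2}$$
Fix $\lambda>0$ and put $z_j=J_{1/(\lambda t_j)}z$. Then $z_j\in S(\lambda t_j(z-z_j))$, $z_j\to0$ and $z_j/t_j\rightharpoonup0$. Monotonicity gives
$$\Big\langle\frac{y_j-z_j}{t_j},\;w_j-\lambda(z-z_j)\Big\rangle\ge0.$$
The first factor converges weakly and the second strongly, so $\langle\eta,w-\lambda z\rangle\ge0$. Letting $\lambda\to\infty$ proves (4.2).

Now let $z\notin K$. There is a sequence $\mu_j\uparrow\infty$ with $\mu_jJ_{\mu_j}z\rightharpoonup\eta\ne0$. This $\eta$ is a tangent value, with $t_j=1/\mu_j$ and $w_j=z-J_{\mu_j}z$. For large $j$ we have $\langle\eta,J_{\mu_j}z\rangle>0$, so $J_{\mu_j}z\notin K$ by (4.2).

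Thus every point outside $K$ is sent outside $K$ by some step with parameter at least $1$. Repeating this choice would produce a sequence that never reaches $0$. Hence $K=H$, and (4.2) shows that $0$ is the only tangent value. The sequence $y_j/t_j$ in the statement is bounded by (4.1), so it converges weakly to $0$. □

We can now prove the main result.

**Theorem 4.1.** *Let $H$ be any real Hilbert space. Suppose that NVIP($b$) has the finite convergence property for every $b$ in the open convex set $U$. Then:*

(a) *There is a proper lower semicontinuous convex function $f$ such that*
$$S(b)=\operatorname*{argmin}_{x\in H}\,\{f(x)-\langle b,x\rangle\}\quad\text{for all }b\in U.$$
*If $U=H$, then $A=\partial f$.*

(b) *The mapping $S$ is single-valued and locally constant on an open dense subset of $U$.*

*Proof.* Let $q_N(b)=(J^b_1)^N0$ for $N\ge1$. The map $q_N$ is $N$-Lipschitz, so the set $E_N=\{b:q_N(b)\in S(b)\}$ is closed. By hypothesis, these sets cover $U$.

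(a) Let $\Sigma$ be the set of points of $U$ every neighborhood of which contains a triangle with nonzero circulation. It is closed in $U$. By (2.6) and Lebesgue's differentiation theorem, the curl in every plane vanishes almost everywhere outside $\Sigma$. If $\Sigma$ is empty, Lemmas 2.3 and 2.4 give the conclusion.

Suppose that $\Sigma\neq\emptyset$. By Baire's theorem, there are an integer $N$ and an open ball $B\subseteq U$ such that
$$\emptyset\ne\Sigma\cap B\subseteq E_N .$$
Write $q=q_N$.

*Step 1: the curl is bounded in $B$.* Let $\Pi=a+L$ be any plane. By Lemma 2.2(a), $s=P_Lq$ almost everywhere on $\Pi\cap\Sigma\cap B$. Almost every point of this set is a density point of it at which $s$ is differentiable. So $\|Ds\|\le N$ and $|\omega|\le2N$ almost everywhere on this set. Consequently,
$$|\operatorname{circ}(\Delta)|\le2N\,|\Delta\cap\Sigma|\quad\text{for every polygon }\Delta\subset B. \tag{4.3}$$

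Since $B$ meets $\Sigma$, it contains a triangle with nonzero circulation. From now on, $\Pi=a+L$ is the plane of this triangle. Choose $b\in\Pi\cap\Sigma\cap B$ such that $s$ is differentiable at $b$, $b$ is a Lebesgue point of $\omega$ and a density point of $\Pi\cap\Sigma$, and
$$0<\omega_0:=|\omega(b)|\le2N .$$
Put $p=q(b)\in S(b)$ and $\varepsilon=\omega_0/(24N)\le1/12$.

Let $Q_r\subset\Pi$ be the square with center $b$, sides parallel to the axes, and vertices at distance $r$ from $b$. Its area is $2r^2$. Choose $r_0>0$ such that the closed ball of radius $2r_0$ about $b$ lies in $B$ and, for $0<r\le r_0$:

- $|\operatorname{circ}(Q_r)|\ge\omega_0r^2$;
- every point of $\Pi$ at distance $r$ from $b$ is within distance $r/2$ of a point of $\Pi\cap\Sigma$.

*Step 2: small translates of $Q_r$ meet $\Sigma$.* Let $\xi\in H$ be a unit vector and $0<r\le r_0$. The difference $\operatorname{circ}(Q_r)-\operatorname{circ}(Q_r+\varepsilon r\xi)$ is the sum of the circulations of the four parallelograms swept out by the edges of $Q_r$. They lie in $B$, and their total area is at most $4\sqrt2\,\varepsilon r^2\le6\varepsilon r^2$.

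By (4.3), the difference has absolute value at most $12N\varepsilon r^2=\omega_0r^2/2$. Hence the translated square has nonzero circulation, and (4.3) gives
$$(Q_r+\varepsilon r\xi)\cap\Sigma\ne\emptyset. \tag{4.4}$$

*Step 3: condition (4.1) holds at $b$.* Let $0<r\le r_0$, $\|v\|\le\varepsilon r/6$ and $y\in S(b+v)$, and suppose that $d=y-p\ne0$. If $b'\in\Sigma$ and $\|b'-b\|\le2r$, then $q(b')\in S(b')$. Monotonicity gives
$$\langle d,b'-b-v\rangle\le\langle q(b')-p,\;b'-b-v\rangle\le6Nr^2.$$
Therefore,
$$\langle d,b'-b\rangle\le R:=\|d\|\|v\|+6Nr^2. \tag{4.5}$$

If $P_Ld\ne0$, apply (4.5) to a point of $\Pi\cap\Sigma$ within distance $r/2$ of $b+rP_Ld/\|P_Ld\|$. This gives $r\|P_Ld\|\le2R$, which is also true if $P_Ld=0$.

Next apply (4.5) to a point supplied by (4.4) with $\xi=d/\|d\|$. This gives $\varepsilon r\|d\|-r\|P_Ld\|\le R$. Adding the two estimates, we obtain
$$\varepsilon r\|d\|\le3R\le\tfrac12\varepsilon r\|d\|+18Nr^2 ,$$
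that is, $\|d\|\le36Nr/\varepsilon$. Take $r=6\|v\|/\varepsilon$ if $v\neq0$, and let $r\to0$ if $v=0$. Then (4.1) holds with $\kappa=216N/\varepsilon^2$ and $\rho=\varepsilon r_0/6$.

*Step 4: conclusion.* By Lemma 4.1, $(s(b+te)-s(b))/t\to0$ as $t\downarrow0$ for every $e\in L$. Thus $Ds(b)=0$, which contradicts $\omega(b)\ne0$. Hence $\Sigma$ is empty, and (a) follows.

(b) By Baire's theorem, every nonempty open subset of $U$ contains an open ball $B$ lying in some $E_N$. On $B$, the map $q_N$ is a continuous selection of $S$, so $S=\{q_N\}$ there by the argument of Lemma 2.2(a). Thus (4.1) holds at every point of $B$. By Lemma 4.1, for each $\xi\in H$ the Lipschitz function $\langle q_N(\cdot),\xi\rangle$ has zero directional derivatives throughout $B$. Hence $q_N$ is constant on $B$. □

**Remark 4.1.** Keep the hypothesis of Theorem 4.1, and let $h$ be sublinear and continuous in the second argument. By part (b) and Lemma 2.1(b), $S(b)$ is weakly sharp for an open dense set of $b\in U$.

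If $U=H$, then for $x\in\operatorname{int}X$ the function $h(x;\cdot)$ is the support function of $A(x)=\partial f(x)$. Thus $h(x;d)=f'(x;d)$. The bifunction is therefore the directional derivative of a convex function, which is the example that motivated nonsmooth variational inequalities.

**Remark 4.2.** Lemma 4.1 uses the freedom to choose large parameters. We do not know whether a single parameter sequence suffices in Theorem 4.1 when $H$ is infinite dimensional. In finite dimensions it does, as we show next.

### 4.2. Finite dimensional spaces

In this subsection, $H=\mathbb R^n$ and $\{\gamma_k\}$ is fixed, with $\inf_k\gamma_k>0$. Consider the open set
$$O=\bigcup_p\operatorname{int}A(p).$$
On $O$, the mapping $S$ is locally constant and the method always terminates, by Lemma 2.1(b). Almost every $b\in U$ has a unique solution, by Lemma 2.2(a). Theorem 3.1 therefore shows that, for almost every $b\in U\setminus O$, termination fails on a nonempty open set of starting points.

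**Theorem 4.2.** *The following assertions are equivalent:*

(a) *For almost every $b\in U$, the method terminates from a dense set of starting points.*

(b) *For almost every $b\in U$, the method terminates from every starting point.*

(c) *$S=\partial g$ on $U$ for a convex function $g$ that is affine near almost every point of $U$.*

*If $h$ is positively homogeneous and upper semicontinuous in the second argument, they are also equivalent to the weak sharpness of $S(b)$ for almost every $b\in U$.*

*Proof.* Each of (a) and (b) is equivalent to $U\setminus O$ being a null set. Assertion (c) implies this as well.

Conversely, let $U\setminus O$ be null, and let $L$ be a two-dimensional subspace. By Fubini's theorem, $\omega=0$ almost everywhere in almost every plane parallel to $L$. By Lemmas 2.3 and 2.2(b), every triangle in $U$ has zero circulation. Lemma 2.4 provides $g$, and $g$ is locally affine on $U\cap O$.

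The last statement follows from Lemma 2.1(b) and [17, Theorem 4.2]. □

For classical variational inequalities, the conclusion is stronger.

**Theorem 4.3.** *Let $X\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $h(x;d)=\langle F(x),d\rangle$ with $F$ continuous and monotone on $X$. The method terminates from every starting point for almost every $b\in\mathbb R^n$ if and only if both of the following hold:*

(i) *$F$ is constant.*

(ii) *The normal cones of $X$ with nonempty interior cover $\mathbb R^n$ up to a null set.*

*Proof.* Here $A=F+N_X$. The normal cones at distinct points have disjoint interiors, so only countably many of them, say $N_j=N_X(p_j)$, have nonempty interior. Termination for almost every $b$ means that the sets $F(p_j)+N_j$ cover $\mathbb R^n$ up to a null set. It suffices to show that this forces (i).

Fix $a\in\operatorname{int}X$. Translating $X$ and subtracting a constant from $F$, assume that $a=0$ and $F(0)=0$. Then $\sigma=\sigma_X$ is positive away from $0$, and $e^{-\sigma}$ is integrable. By monotonicity, $\beta_j:=\langle F(p_j),p_j\rangle\ge0$. For $u\in N_j$,
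$$\sigma(F(p_j)+u)\ge\langle F(p_j)+u,p_j\rangle=\beta_j+\sigma(u).$$
Consequently,
$$\int_{\mathbb R^n}e^{-\sigma}\le\sum_j\int_{N_j}e^{-\sigma(F(p_j)+u)}\,du\le\sum_j\int_{N_j}e^{-\sigma}\le\int_{\mathbb R^n}e^{-\sigma}.$$
Equality holds throughout. By continuity, $\sigma(F(p_j)+u)=\sigma(u)$ on $N_j$, and $u=0$ gives $F(p_j)=0$.

In the original variables, $F(a)=F(p_1)$ for every $a\in\operatorname{int}X$. Since $F$ is continuous, it is constant on $X$. □

**Remark 4.3.** Suppose that $S(b)$ is weakly sharp for every $b\in\mathbb R^n$. By Theorem 4.2 and Lemma 2.1(a), $S=\partial g$, and $\partial g(b')\subseteq\partial g(b)$ for all $b'$ near any given $b$. Durier [7] proved that a convex function on $\mathbb R^n$ with this property is locally polyhedral. So in this case the problem is the minimization of the conjugate of a locally polyhedral function.

### 4.3. The size of the set where termination fails

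**Theorem 4.4.** *Let $H$ be any real Hilbert space, and let $\Delta\subset U$ be a polygon in a plane $a+L$. Put $W=|\overline{\operatorname{co}}\,P_LS(\Delta)|$. There is a measurable set $E\subseteq\Delta$ such that*
$$\operatorname{circ}(\Delta)^2\le4W|E|, \tag{4.6}$$
*and $S(b)$ is not weakly sharp for any $b\in E$. If $H=\mathbb R^n$, then for every $b\in E$ and all positive parameters $\gamma_k$, termination fails on a nonempty open set of starting points.*

*Proof.* Let $E$ consist of the relative interior points of $\Delta$ at which $s$ is differentiable with $Ds\ne0$. Inequality (4.6) follows from (2.6) and the Cauchy–Schwarz inequality.

For $b\in E$, we have $P_LS(b)=\{s(b)\}$. If $S(b)$ were weakly sharp, Lemma 2.1(a) would make $s$ constant near $b$, which is impossible.

Now let $H=\mathbb R^n$ and $p\in\operatorname{ri}S(b)$. Then $L$ is orthogonal to $S(b)-p$. If the method terminated from a dense set of starting points, Theorem 3.1 would give $p\in S(b')$ for all $b'\in b+L$ near $b$. Then $s=P_Lp$ almost everywhere near $b$, so $Ds(b)=0$. This is again a contradiction. □

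If $X$ has finite diameter $D>0$, then $W\le\pi D^2/4$ by the isodiametric inequality. Suppose that $y_i\in S(b_i)$ for $i=1,2,3$, that $b_4=b_1$, and that $\theta=\sum_i\langle y_i,b_{i+1}-b_i\rangle>0$. By (2.5) and (4.6), the triangle with vertices $b_i$ contains such a set $E$ with area at least $\theta^2/(\pi D^2)$.

There is also a bound on the probability of failure that does not depend on the dimension.

**Corollary 4.1.** *Let $X\subset\mathbb R^n$ have finite diameter $D>0$, and fix $\{\gamma_k\}$ with $\inf_k\gamma_k>0$. Let $b$ be Gaussian with mean $m$ and covariance $\tau^2I$, and put $M=\mathbb E[x(b)(b-m)^{\mathsf T}]$. Then the probability that termination fails on a nonempty open set of starting points is at least*
$$\frac{2\,\|M-M^{\mathsf T}\|^2}{\tau^2D^2},$$
*where $\|\cdot\|$ is the operator norm.*

*Proof.* The probability in question is $\beta=\mathbb P(b\notin O)$. Let $e_1,e_2$ be orthonormal and span $L$. On a plane parallel to $L$, use the coordinates $\xi=P_L(b-m)$, and let $\phi\le1/(2\pi\tau^2)$ be the Gaussian density of $\xi$. Integrating by parts for $s_\delta$ and letting $\delta\to0$ gives
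$$\int(s_2\xi_1-s_1\xi_2)\phi=\tau^2\int\omega\phi .$$
Moreover, $\omega=0$ on $O$, and $\int\omega^2\le\pi D^2$ by (2.6). By the Cauchy–Schwarz inequality, the square of the right-hand side is at most $\frac12\tau^2D^2\int_{\{b\notin O\}}\phi$.

Averaging over the parallel planes and using Jensen's inequality, we get
$$\langle e_2,(M-M^{\mathsf T})e_1\rangle^2\le\tfrac12\tau^2D^2\beta.$$
Maximizing over $e_1,e_2$ completes the proof. □

We close with an example showing that the constant in (4.6) cannot be improved.

**Example 4.1.** Let $X=[-1,1]^2$, let $\varepsilon>0$, and put $h(x;d)=\langle F(x),d\rangle$ with $F(x)=\varepsilon(x^2,-x^1)$. This is the game of matching pennies.

The four quadrants $F(p)+N_X(p)$, taken at the vertices $p$ of $X$, cover the complement of the square $(-\varepsilon,\varepsilon)^2$. So the finite convergence property holds for almost every $b$ outside that square. Inside it, $S(b)=\{(-b^2,b^1)/\varepsilon\}$ and $\omega=2/\varepsilon$.

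For any positively oriented polygon $\Delta$ containing the square, $\operatorname{circ}(\Delta)=8\varepsilon$ and $W=4$, while termination fails on a set of perturbations of area $4\varepsilon^2$. Hence (4.6) holds with equality for every $\varepsilon>0$.
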